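\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Sharp conditions for average sampling of band-limited stochastic processes at the Nyquist rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a wide sense stationary process band-limited to $[-\pi,\pi]$ from one local average in each unit cell. The averages may change from cell to cell and may fill the cells, provided that they do not concentrate at the endpoints. Our criteria involve the spread of their phases at the Nyquist frequency and the spectral measure $F$. For $0<\ell<1/2$, the expansions of all schemes of spread at most $\ell$ converge in mean square if and only if $F\{|\lambda|\ge\pi-\varepsilon\}=o(\varepsilon^{2\ell})$. They converge for almost all sample functions of every process with spectral measure $F$ if and only if $\int(\pi-|\lambda|)^{-2\ell}dF<\infty$. For Fej\'er means the same criteria hold for all $0<\ell<1$. This extends and corrects a theorem of Fa\"y and Kang. Truncation errors are estimated as well.
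\end{abstract}

\begin{keyword}
average sampling \sep stationary process \sep Nyquist rate \sep Kadec's theorem
\MSC[2020] 94A20 \sep 42C15 \sep 60G10
\end{keyword}

\end{frontmatter}

\section{Introduction}

By the Whittaker--Shannon--Kotel'nikov (WSK) theorem, each function in the Paley--Wiener space $PW_\pi$ has the expansion
\[
 f(t)=\sum_{n\in\mathbb Z}f(n)\sinc(t-n),\qquad \sinc t:=\frac{\sin\pi t}{\pi t}.
\]
For a wide sense stationary process whose spectral measure $F$ is carried by $(-\pi,\pi)$, the same series converges in mean square \cite{Bal,Lloyd}. Its almost sure convergence was studied by Belyaev \cite{Bel} and Gaposhkin \cite{Gap}, and its nonsymmetric and uniform convergence by Boche and M\"onich \cite{BM}. Sufficient conditions for recovery from irregularly spaced point samples were given by Beutler \cite{Beu}, Seip \cite{Seip} and Houdr\'e \cite{Hou}.

In an average sampling expansion (ASE) the point values are replaced by local averages. For band-limited functions this goes back to Gr\"ochenig \cite{Gro}. Sun and Zhou \cite{SZ1} found optimal bounds for the supports of the average functions. At the Nyquist rate, windows $[n-\delta,n+\delta]$ with $\delta<1/4$ are allowed, as in Kadec's theorem \cite{Kad}. They treated symmetric average functions in \cite{SZ2}. For stochastic processes, Song et al.\ \cite{Song} considered oversampled averages, and Olenko and Pog\'any \cite{OP} considered averages over shrinking windows.

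Fixed windows at the Nyquist rate were taken up by Fa\"y and Kang \cite{FK}. To be precise, let $v_n\in L^2(\mathbb R)$ be probability densities supported in $[n-a,n+b]$, and let the autocovariance function of $X$ belong to $PW_\pi$, i.e., let $X$ have a spectral density in $L^2[-\pi,\pi]$. Theorems 4.2 and 4.3 of \cite{FK} state that if
\begin{equation}\label{FKcond}
 \sqrt{(a+b)\max\{a,b\}}<1/\pi ,
\end{equation}
then $X(t)=\sum_n\langle X,v_n\rangle s_n(t)$ in mean square and for almost all sample functions, where $\{s_n\}$ is a frame of $PW_\pi$.

Condition \eqref{FKcond} forces $a+b<\sqrt2/\pi$, so that more than half of the time axis is never observed. On the other hand, it is not sufficient. Whenever $a+b>1/4$, for instance when $a=b=1/5$, there are densities $v_n$ and a Gaussian process of the above kind for which no such expansion exists (Proposition \ref{counter}). The argument in \cite{FK} infers absolute convergence of a double series from convergence of the iterated series, and this step fails.

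In this paper we find the exact spectral conditions, and we replace the length of the windows by a smaller quantity. Let the $n$-th average be given by a probability measure $\mu_n$ on $[n-\frac12,n+\frac12]$, subject to the non-degeneracy condition \eqref{kappa} below. Its \emph{phase} is
\[
 \tau_n:=\frac1\pi\arg\int e^{i\pi(u-n)}d\mu_n(u).
\]
Let $\mathcal A_\ell$ be the class of such schemes with $|\tau_n-\tau_k|\le\ell$ for all $n,k$. After a translation, windows of length $a+b<1$ give a scheme in $\mathcal A_{a+b}$. Averages which are symmetric about the integers give a scheme in $\mathcal A_0$, even if they fill the cells. Consider the conditions
\begin{gather}
 F\{\lambda:\pi-|\lambda|\le\varepsilon\}=o(\varepsilon^{2\ell}),\qquad \varepsilon\to0, \tag{M$_\ell$}\label{M}\\
 \int_{[-\pi,\pi]}(\pi-|\lambda|)^{-2\ell}\,dF(\lambda)<\infty. \tag{A$_\ell$}\label{A}
\end{gather}
We prove the following.
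\begin{itemize}
\item For $0\le\ell<1/2$, each scheme in $\mathcal A_\ell$ has a dual Riesz basis $\{s_n\}$ of $PW_\pi$. The ASE converges to $X$ in mean square for all these schemes if and only if \eqref{M} holds.
\item For $0<\ell<1/2$, the ASE converges for almost all sample functions, for all schemes in $\mathcal A_\ell$ and all processes with spectral measure $F$, if and only if \eqref{A} holds.
\item For the Fej\'er means of the ASE, both criteria are valid for $0<\ell<1$. In particular, arbitrary averages over windows of any length $a+b<1$ can be used under the corresponding spectral condition.
\item For $\ell=0$, the ASE is equiconvergent with a WSK series, in mean square and almost surely, for every process band-limited to $[-\pi,\pi]$.
\end{itemize}
No spectral density and no guard band is assumed. For the processes considered in \cite{FK}, the exact thresholds are $\ell\le1/4$ in mean square and $\ell<1/4$ almost surely.

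Three classical ideas enter the proofs. Control of an analytic function through its argument underlies the Helson--Szeg\H o theorem \cite{HS} and the proof of Kadec's theorem in \cite{HNP}. Contour integration is a standard way to bound the remainder of a sampling series \cite{Lev,Pir}; we use an area version of it. Our extremal nodes are those of Levinson \cite{Lev}. The main new step is Proposition \ref{key}, which shows that the growth of the reconstruction functions is controlled by the phases.

Section \ref{sec:not} fixes the notation. Section \ref{sec:fin} contains uniform estimates for schemes with finitely many genuine averages. The sampling theorems are proved in Section \ref{sec:nyq} and their converses in Section \ref{sec:nec}. Section \ref{sec:err} deals with truncation errors and with the case $\ell=0$.

\section{Notations and definitions}\label{sec:not}

The space $PW_\pi$ consists of the entire functions of exponential type at most $\pi$ which are square integrable on $\mathbb R$. For each real $\tau$, the functions $\sinc(\cdot-n-\tau)$, $n\in\mathbb Z$, form an orthonormal basis of it. The norms of $L^2(\mathbb R)$ and $\ell^2(\mathbb Z)$ are written $\|\cdot\|$. We call an entire function real if it is real on $\mathbb R$. Put $I_n:=[n-\frac12,n+\frac12]$ and $f_n^*:=\max_{I_n}|f|$. Then
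\begin{equation}\label{PP}
 \sum_n (f_n^*)^2\le2(\|f\|^2+\|f'\|^2)\le2(1+\pi^2)\|f\|^2,\qquad f\in PW_\pi .
\end{equation}

A \emph{scheme} is a sequence $\mu=\{\mu_n:n\in\mathbb Z\}$ of Borel probability measures such that $\mu_n$ is carried by $I_n$ and, for some $\kappa>0$,
\begin{equation}\label{kappa}
 \int\cos\pi(u-n)\,d\mu_n(u)\ge\kappa,\qquad n\in\mathbb Z .
\end{equation}
We write $\mu_n(f):=\int f\,d\mu_n$ and
\[
 \int e^{i\pi(u-n)}d\mu_n(u)=r_ne^{i\pi\tau_n},\qquad \kappa\le r_n\le1,\quad|\tau_n|<\tfrac12 .
\]
For $0\le\ell<1$, the class $\mathcal A_\ell$ consists of the schemes whose \emph{spread} $\sup\tau_n-\inf\tau_n$ is at most $\ell$. With $\tau:=(\sup\tau_n+\inf\tau_n)/2$ we then have
\begin{equation}\label{tau}
 |\tau_n-\tau|\le\ell/2,\qquad \cos\pi\tau\ge\kappa .
\end{equation}

Throughout, $X(t)=\int_{[-\pi,\pi]}e^{it\lambda}dZ(\lambda)$ is a centered, complex-valued, wide sense stationary process band-limited to $[-\pi,\pi]$. Its spectral measure $F$ is an arbitrary finite measure on $[-\pi,\pi]$, and its autocovariance function is $R_X(t)=\int e^{it\lambda}dF$. We use the version
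\[
 X(z)=\sum_{k\ge0}\frac{z^k}{k!}\int(i\lambda)^kdZ(\lambda).
\]
The $k$-th integral has mean modulus at most $\pi^kR_X(0)^{1/2}$, so almost all sample functions are entire. We set $\|\xi\|_E:=(E|\xi|^2)^{1/2}$ and
\[
 \theta=\theta(\lambda):=\pi-|\lambda|,\quad \Theta(\varepsilon):=F\{\theta\le\varepsilon\},\quad
 \Phi(y):=\Big(\int e^{-2y\theta}dF\Big)^{1/2}.
\]
We always write $z=x+iy$. Since $E|X(z)|^2=\int e^{-2\lambda y}dF$,
\begin{equation}\label{XPhi}
 e^{-\pi|y|}\|X(z)\|_E\le\Phi(|y|).
\end{equation}

Finally, $\jp z:=(1+|z|^2)^{1/2}$, $dA$ is the area measure, and for $z,\zeta$ in the upper half-plane
\[
 \Delta(z,\zeta):=\frac{|z-\bar\zeta|^2}{\Im z\,\Im\zeta}=4+\frac{|z-\zeta|^2}{\Im z\,\Im\zeta}.
\]
Unless stated otherwise, positive constants $c,C$ and the constants in $\asymp$ depend only on $\kappa$ and $\ell$. Constants $C_R$ may also depend on $R$.

\section{Finitely many local averages}\label{sec:fin}

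Let $\mu\in\mathcal A_\ell$, $0\le\ell<1$. For $M\in\mathbb N$, the \emph{truncated scheme} $\mu^M$ is obtained by replacing $\mu_n$ with the point mass $\delta_{n+\tau}$ for all $|n|>M$. It satisfies \eqref{kappa} and \eqref{tau} with the same $\kappa$, $\ell$ and $\tau$. In this section we work with $\mu^M$ and drop the superscript. No constant will depend on $M$.

\begin{lemma}\label{zeros}
The map $Tf:=\{\mu_n(f)\}_n$ is an isomorphism of $PW_\pi$ onto $\ell^2(\mathbb Z)$. Let $s_n\in PW_\pi$ be defined by $\mu_k(s_n)=\delta_{kn}$. Then $s_n$ is real and is positive on $I_n$. It has one simple zero in the interior of each $I_k$, $k\ne n$, and no other zero. Moreover, for $R\ge1$,
\begin{equation}\label{local}
 |s_n(z)|\le C_R|s_n(\tfrac12)|,\qquad |z|\le R,\ n\in\mathbb Z .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{kappa}, $\mu_k$ charges the interior of $I_k$. Hence a real continuous function $f$ with $\mu_k(f)=0$ has a zero in that interior. If $f\in PW_\pi$ vanishes at $k+\tau$ for all $|k|>M$, the WSK theorem gives
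\begin{equation}\label{Wp}
 f(z)=p(z)\,\frac{\sin\pi(z-\tau)}{\prod_{|k|\le M}(z-k-\tau)}
\end{equation}
with a polynomial $p$ of degree at most $2M$. The second factor has no zero in $[-M-\frac12,M+\frac12]$. If $f$ is real and $Tf=0$, then $p$ has $2M+1$ zeros, so $f=0$. Thus $T$ is injective. It is a finite rank perturbation of the unitary map $f\mapsto\{f(n+\tau)\}_n$, so it is an isomorphism.

The function $s_n$ is real by uniqueness. Apply \eqref{Wp} to it with $M':=\max\{M,|n|\}$ in place of $M$. Then $p$ has a zero inside each of the $2M'$ cells $I_k$ with $|k|\le M'$, $k\ne n$. These zeros are therefore simple, and $p$ has no others. Since $\mu_n(s_n)=1$, the sign of $s_n$ on $I_n$ is positive.

Denote the zero of $s_n$ in $I_k$ by $x_k$. For each $j\in\mathbb Z$, the partial fraction expansion of the cotangent gives
\[
 \frac{s_n'(z)}{s_n(z)}=\lim_{L\to\infty}\sum_{|k-j|\le L,\ k\ne n}\frac1{z-x_k}.
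\]
Let $R>0$, $|z-j|\le R$ and $m>R+1$. The sum of the two terms $k=j\pm m$ has modulus at most $(2R+1)(m-R-\frac12)^{-2}$. At most one such term has no partner, and its modulus is at most $2$. Hence, on this disc,
\begin{equation}\label{factor}
 s_n(z)=q(z)\prod_{|k-j|\le R+1,\ k\ne n}(z-x_k),\qquad q\ne0,\quad |q'/q|\le C_R .
\end{equation}

Let $d(u)$ be the distance from $u$ to $\mathbb Z+\frac12$. Taking $R=\frac12$ and $j\ne n$ in \eqref{factor}, we see that on $I_j$ the function $s_n$ is a nonzero multiple of $(u-x_j)\rho(u)$, where $c\,d(u)^2\le\rho(u)\le1$. As $\mu_j(s_n)=0$, the point $x_j$ is the barycenter of $\rho\,d\mu_j$. On $I_j$ the function $d$ is concave and $\pi d(u)\ge\cos\pi(u-j)$. Jensen's inequality yields
\[
 d(x_j)\ge\frac{\mu_j(\rho\cdot d)}{\mu_j(\rho)}\ge c\,\mu_j(d^3)\ge c\,(\kappa/\pi)^3 .
\]
So all zeros stay at a fixed distance from $\frac12$, and \eqref{local} follows from \eqref{factor} with $j=0$.
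\end{proof}

For real $t$ the sequence $\{s_n(t)\}_n$ belongs to $\ell^2(\mathbb Z)$, and the locally finite measure
\[
 \sigma_t:=\delta_t-\sum_n s_n(t)\mu_n
\]
annihilates $PW_\pi$. The integrals converge absolutely by \eqref{PP}. Define
\[
 H_t(z):=\int\frac{z-t}{z-u}\,d\sigma_t(u),\qquad z\notin\mathbb R .
\]
Let $h$ belong to $PW_\pi$, or be one of the functions $\cos\pi u$, $\sin\pi u$. Then $u\mapsto(h(z)-h(u))/(z-u)$ belongs to $PW_\pi$, so
\begin{equation}\label{mult}
 h(z)H_t(z)=h(t)-\sum_n s_n(t)\int\frac{z-t}{z-u}\,h(u)\,d\mu_n(u).
\end{equation}
Note that $\Im\frac{z-t}{z-u}=-\frac{(u-t)y}{|z-u|^2}$ and that
\[
 \Im\big(H_t(z)\cos\pi z\big)-i\Im\big(H_t(z)\sin\pi z\big)
 =\frac{e^{-i\pi z}H_t(z)-e^{-i\pi\bar z}\overline{H_t(z)}}{2i}.
\]
Therefore, for $y>0$,
\begin{equation}\label{HJ}
 \frac{1+\omega}{2i}\,e^{-i\pi z}H_t(z)=\sum_n s_n(t)\int\frac{(u-t)y}{|z-u|^2}\,e^{-i\pi u}d\mu_n(u),
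\end{equation}
where $\omega=\omega(t,z)$ has modulus $e^{-2\pi y}$. This formula will give information on the argument of $H_t$. The next lemma converts it into information on the modulus.

\begin{lemma}\label{sector}
Let $0\le\beta\le1$, $0<\epsilon\le1$ and $A,y_0\ge0$. Let $\Psi$ be analytic and zero-free for $y>y_0$, with a continuous argument satisfying $|\arg\Psi(z)|\le\pi\beta/2+Ay^{-\epsilon}$. Then
\[
 |\Psi(z)|\le C\Delta(z,\zeta)^\beta|\Psi(\zeta)|,\qquad \Im z,\ \Im\zeta\ge(y_0+2)^2,
\]
where $C$ depends only on $A$ and $\epsilon$.
\end{lemma}

\begin{proof}
A real harmonic function bounded by $B$ on the unit disc has gradient at most $4B/\pi$ at the origin. By conformal mapping, the corresponding bound on the half-plane $\{y>h\}$ is $2B/(\pi(y-h))$. Apply this to $\arg\Psi$ with $h=\sqrt y$. For $y\ge(y_0+2)^2$ we obtain
\[
 \Big|\frac{\Psi'(z)}{\Psi(z)}\Big|=|\nabla\arg\Psi(z)|\le\frac{\beta+Ay^{-\epsilon/2}}{y-\sqrt y}\le\frac\beta y+Cy^{-1-\epsilon/2}.
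\]
Integrate from $\zeta$ vertically up to the height $L=|z-\bar\zeta|$, then horizontally, and then down to $z$. The horizontal segment has length at most $L$. Thus
$\log|\Psi(z)/\Psi(\zeta)|\le\beta\log(L/\Im\zeta)+\beta\log(L/\Im z)+C$.
\end{proof}

For a half-integer $t=j+\frac12$ and $y>0$, put
\[
 P_t(z):=\sum_n|n-t|\,|s_n(t)|\,\frac{y}{|z-n|^2},\qquad
 \Psi_t(z):=\frac{(-1)^{j+1}}{2i}\,e^{-i\pi(z-\tau)}H_t(z).
\]
The function $P_t$ is positive and harmonic, and
\begin{equation}\label{single}
 |n-t|\,|s_n(t)|\le P_t(n+i).
\end{equation}

\begin{proposition}\label{key}
There are $y_0\ge1$ and $\epsilon>0$, depending only on $\kappa$ and $\ell$, such that for every $t\in\mathbb Z+\frac12$:
\begin{enumerate}
\item[(a)] $P_t(t+i)\asymp\sum_n|s_n(t)|/|n-t|\asymp1$;
\item[(b)] $|\Psi_t(z)|\asymp P_t(z)$ for $y\ge1$;
\item[(c)] $|\arg\Psi_t(z)|\le\pi\ell/2+Cy^{-\epsilon}<\pi/2$ for $y\ge y_0$;
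\item[(d)] $P_t(z)\le C\Delta(z,\zeta)^\ell P_t(\zeta)$ for $\Im z,\ \Im\zeta\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t=j+\frac12$. By Lemma \ref{zeros}, $s_n(t)$ has the sign of $(-1)^{n-j-1}(n-t)$. The function $h=\sinc(\cdot-t)$ has the same sign inside $I_n$, where
\[
 \frac{\cos\pi(u-n)}{2\pi|n-t|}\le|h(u)|\le\frac{C}{|n-t|}.
\]
Now (a) follows from $1=h(t)=\sum_ns_n(t)\mu_n(h)$ and \eqref{kappa}.

Inserting the signs of $s_n(t)$ into \eqref{HJ}, we get $(1+\omega)\Psi_t=e^{i\pi\tau}U$, where
\[
 U(z):=\sum_n|s_n(t)|\int\frac{|u-t|\,y}{|z-u|^2}\,e^{-i\pi(u-n)}d\mu_n(u).
\]
For $u\in I_n$ and $y\ge1$ we have $|z-u|\asymp|z-n|$ and, with $d$ as in Lemma \ref{zeros},
\[
 2|n-t|\ge|u-t|\ge|n-t|-\tfrac12+d(u)\ge2d(u)|n-t|\ge\tfrac2\pi|n-t|\cos\pi(u-n).
\]
Since $\int\cos^2\pi(u-n)\,d\mu_n\ge\kappa^2$, it follows that
\[
 cP_t\le\Re U\le|U|\le CP_t,\qquad y\ge1 .
\]
This proves (b). It also shows that $|\arg(e^{-i\pi\tau}\Psi_t)|\le\pi\beta/2$ for $y>C$, with some $\beta=\beta(\kappa)\in(0,1)$. Lemma \ref{sector} and (b) give
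\begin{equation}\label{crude}
 P_t(z)\le C\Delta(z,\zeta)^\beta P_t(\zeta)
\end{equation}
when both points lie above a fixed height. If $\Im z,\Im\zeta\ge1$, raising both points by a fixed amount changes $P_t$ by bounded factors and does not increase $\Delta$. So \eqref{crude} holds for $\Im z,\Im\zeta\ge1$.

We now use \eqref{crude} to improve the bound on the argument. For $u\in I_n$ and $y\ge1$ we have $|u-t|=|n-t|+O(1)$ and $|z-u|^{-2}=|z-n|^{-2}(1+O(1/y))$. Hence
\begin{equation}\label{main}
 e^{i\pi\tau}U(z)=\sum_n\frac{|n-t|\,|s_n(t)|\,y}{|z-n|^2}\,r_ne^{-i\pi(\tau_n-\tau)}
 +O\Big(\frac{P_t(z)}y+\sum_n\frac{|s_n(t)|\,y}{|z-n|^2}\Big).
\end{equation}
Let $\epsilon:=(1-\beta)/2$ and $L:=y^\epsilon\le y$. In the last sum, the terms with $|n-t|>L$ contribute at most $P_t(z)/L$. For the other terms $|z-t|\le2|z-n|$, so by (a) they contribute at most $CLy/|z-t|^2$. By \eqref{crude} and (a), $P_t(z)\ge c\,(y/|z-t|^2)^\beta$. Therefore
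\[
 \frac{Ly}{|z-t|^2}\le CL\Big(\frac y{|z-t|^2}\Big)^{1-\beta}P_t(z)\le CLy^{\beta-1}P_t(z)=Cy^{-\epsilon}P_t(z).
\]
Thus the error term in \eqref{main} is at most $Cy^{-\epsilon}P_t(z)$. By \eqref{tau}, the main term lies in the convex sector $|\arg|\le\pi\ell/2$ and has real part at least $\kappa\cos(\pi\ell/2)P_t(z)$. This proves (c). Finally, (d) follows from (b), (c) and Lemma \ref{sector} in the same way as \eqref{crude}.
\end{proof}

\section{Local averages at the Nyquist rate}\label{sec:nyq}

We return to an arbitrary $\mu\in\mathcal A_\ell$, $0\le\ell<1$, and mark the objects attached to $\mu^M$ with the superscript $M$. By \eqref{local} and Proposition \ref{key}(a), the family $\{s_n^M\}_M$ is locally bounded on $\mathbb C$ for each $n$, and $P_{1/2}^M(\frac12+i)\asymp1$. By the theorems of Montel and Harnack, along a sequence $M\to\infty$,
\begin{equation}\label{limit}
 s_n^M\to s_n\quad(n\in\mathbb Z),\qquad P_{1/2}^M\to P
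\end{equation}
locally uniformly on $\mathbb C$ and on the upper half-plane, respectively. We fix any such limit. Then $\mu_k(s_n)=\delta_{kn}$. The ASE to be studied is
\begin{equation}\label{ASE}
 X(t)=\sum_{n\in\mathbb Z}\mu_n(X)\,s_n(t),
\end{equation}
with partial sums and Fej\'er means
\[
 S_Nf:=\sum_{|n|\le N}\mu_n(f)s_n,\qquad
 \bar S_Nf:=\frac1N\sum_{m=0}^{N-1}S_mf=\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)\mu_n(f)s_n .
\]

We begin with the deterministic statement. It shows in particular that, for $\ell<1/2$, the functions $s_n$ do not depend on the choice made in \eqref{limit}. For point masses it is Kadec's theorem.

\begin{proposition}\label{riesz}
Let $\mu\in\mathcal A_\ell$ with $0\le\ell<1/2$. Then $Tf=\{\mu_n(f)\}_n$ is an isomorphism of $PW_\pi$ onto $\ell^2(\mathbb Z)$, the functions $s_n$ form a Riesz basis of $PW_\pi$, and $f=\sum_n\mu_n(f)s_n$ for every $f\in PW_\pi$, in $L^2(\mathbb R)$ and uniformly on $\mathbb R$.
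\end{proposition}

\begin{proof}
We first prove that $\|f\|\le C\|T^Mf\|$, dropping the superscript again. We may assume that $f$ is real. Fix $\gamma\in(\pi\ell/2,\pi/4)$. Let $Y\ge2$ be so large that Proposition \ref{key}(c) gives $|\arg\Psi_t|\le\gamma$ at the height $Y$. Put
\[
 t_j:=j+\tfrac12,\quad z_j:=t_j+iY,\quad \psi_j:=\Psi_{t_j}(z_j),\quad g_j:=2e^{-i\pi\tau}e^{-\pi Y}f(z_j).
\]
Then \eqref{mult} reads
\begin{equation}\label{gpsi}
 g_j\psi_j=f(t_j)-e_j,\qquad e_j:=\sum_ns_n(t_j)\int\frac{iY}{z_j-u}f(u)\,d\mu_n(u).
\end{equation}
Replacing $u$ by $n$ in the kernel, we find
\[
 |e_j|\le\sum_n|s_n(t_j)|\frac{Y}{|z_j-n|}\Big(|\mu_n(f)|+\frac{f_n^*}Y\Big).
\]
Write $v=|n-t_j|$. By \eqref{single} and Proposition \ref{key}(b), (d),
\[
 \frac{|s_n(t_j)|}{|\psi_j|}\,\frac{Y}{|z_j-n|}\le\frac Cv\Big(\frac{(v+Y)^2}{Y}\Big)^{\ell}\frac{Y}{v+Y}.
\]
Since $2\ell<1$, the sum of the right side over $v=\frac12,\frac32,\dots$ is at most $CY^\ell\log Y$. Young's convolution inequality and \eqref{PP} give
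\begin{equation}\label{ebound}
 \|\{e_j/\psi_j\}\|\le CB,\qquad B:=Y^\ell\log Y\,\big(\|Tf\|+\|f\|/Y\big).
\end{equation}

Let $\phi_j:=\arg\psi_j$. As $f(t_j)$ is real, $|\Im(g_je^{i\phi_j})|\le|e_j/\psi_j|$. From $|\phi_j|\le\gamma$ we get $|e^{2i\phi_j}-\cos2\gamma|\le\sin2\gamma$. Therefore
\[
 2\|\{e_j/\psi_j\}\|^2\ge\|g\|^2-\Re\sum_jg_j^2e^{2i\phi_j}\ge(1-\sin2\gamma)\|g\|^2-\Big|\sum_jg_j^2\Big| .
\]
By the WSK theorem and Plancherel's theorem,
\[
 \sum_jf(z_j)^2=\int f(x+iY)^2dx=\int f(x)^2dx .
\]
So $|\sum_jg_j^2|=4e^{-2\pi Y}\|f\|^2$, and we conclude that $\|g\|\le CB$. Proposition \ref{key} also gives $|\psi_j|\le CY^\ell$. Hence, by \eqref{gpsi} and \eqref{ebound},
\[
 \|f\|=\|\{f(t_j)\}\|\le CY^{2\ell}\log Y\,\big(\|Tf\|+\|f\|/Y\big).
\]
Choose $Y$ so that $CY^{2\ell-1}\log Y\le\frac12$. This proves $\|f\|\le C\|T^Mf\|$.

By \eqref{PP}, $T$ is bounded and $T^Mf\to Tf$ in $\ell^2(\mathbb Z)$. So $\|f\|\le C\|Tf\|$. Also $\|s_n^M\|\le C$, whence $s_n\in PW_\pi$ by weak compactness. The range of $T$ is closed and contains the unit vectors $Ts_n$. Thus $T$ is an isomorphism, and the other assertions follow.
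\end{proof}

Sample functions need not belong to $PW_\pi$, so we need a remainder estimate for arbitrary entire functions. Put
\[
 w(z):=P(x+i\jp y),\qquad
 Q_N:=\big\{z:\ |z|\ge N/2,\ |y|\le2N,\ \big||x|-N\big|\le4\jp y\big\}.
\]
On $Q_N$ we have $\jp z\asymp N$. The section of $Q_N$ at height $y$ has length at most $16\jp y$.

\begin{lemma}\label{remainder}
Let $\mu\in\mathcal A_\ell$, $0\le\ell<1$. For every entire function $f$, every $R\ge1$ and every $N\ge8R$,
\begin{equation}\label{rem}
 \sup_{-R\le t\le R}|f(t)-S_Nf(t)|\le\frac{C_R}N\iint_{Q_N}|f(z)|e^{-\pi|y|}\,\frac{w(z)}{\jp y}\,dA(z).
\end{equation}
The weight satisfies
\begin{gather}
 w(z)\le C\big(\jp z^2/\jp y\big)^\ell,\label{w1}\\
 \int_{-L}^Lw(x+iy)^p\,dx\le CL^{1+p\ell},\qquad L\ge\jp y,\label{w2}
\end{gather}
where $p=1$, or $p=2$ and $\ell<1/2$.
\end{lemma}

\begin{proof}
All three inequalities are preserved under the limit \eqref{limit}. We may therefore assume that the scheme is truncated and that $P=P_{1/2}$.

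Inequality \eqref{w1} follows from Proposition \ref{key}(a), (d). A positive harmonic function $h$ on the upper half-plane dominates the Poisson integral of its values on any horizontal line. Hence
\[
 \int_{-L}^Lh(x+i\jp y)\,dx\le2\pi L\,h(i\jp y+iL).
\]
For $p=1$ take $h=P$. For $p=2$ take $h(z)=\Re\big(\Psi_{1/2}(z+iY)^2\big)$, where $Y\ge1$ is a constant such that $|\arg\Psi_{1/2}|\le\gamma<\pi/4$ above the height $Y$. Then $h\asymp P^2$ for $y\ge1$. In both cases $h(i\jp y+iL)\le CL^{p\ell}$, and \eqref{w2} follows.

Now let $t\in[-R,R]$. By \eqref{local},
\begin{equation}\label{abs}
 \int\frac{|u-t|\,y}{|z-u|^2}\,d|\sigma_t|(u)\le C_RP(z),\qquad y\ge1 .
\end{equation}
Together with \eqref{HJ}, the symmetry $H_t(\bar z)=\overline{H_t(z)}$ and Harnack's inequality, this gives
\begin{equation}\label{far}
 |H_t(z)|\le C_Re^{-\pi|y|}w(z),\qquad|y|\ge1 .
\end{equation}
Near the real axis we use the rectangles $B^\pm:=\{|x\mp N|\le3,\ |y|\le1\}$. With $\zeta=\pm N+i$ we have
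\[
 H_t(z)-H_t(\zeta)=\int\frac{(u-t)(\zeta-z)}{(z-u)(\zeta-u)}\,d\sigma_t(u),\qquad
 \iint_{B^\pm}\frac{dA(z)}{|z-u|}\le\frac C{|\zeta-u|}.
\]
So \eqref{abs} and \eqref{far} imply
\begin{equation}\label{near}
 \iint_{B^\pm}|H_t|\,dA\le C_R\,w(\pm N).
\end{equation}

Fix a smooth $\varphi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
\[
 \chi(z):=\varphi\Big(\frac{|x|-N}{\jp y}\Big)\varphi\Big(\frac{|y|}N\Big).
\]
Then $\chi$ is smooth and compactly supported, and $|\nabla\chi|\le C/\jp y$. The support of $\nabla\chi$ lies in $Q_N$, and its part with $|y|\le1$ lies in $B^+\cup B^-$. On the real axis, $\chi(u)=1$ for $|u|\le N+1$ and $\chi(u)=0$ for $|u|\ge N+2$. We integrate the Cauchy--Pompeiu formula
\[
 f(u)\chi(u)=-\frac1\pi\iint\frac{f(z)\,\bar\partial\chi(z)}{z-u}\,dA(z)
\]
against $\sigma_t$. Fubini's theorem applies because $\int\jp u^{-1}d|\sigma_t|<\infty$. We obtain
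\[
 f(t)-S_Nf(t)=\sum_{N<|n|\le N+2}s_n(t)\mu_n(f\chi)-\frac1\pi\iint f(z)\,\bar\partial\chi(z)\frac{H_t(z)}{z-t}\,dA(z).
\]
On $Q_N$ we have $|z-t|\ge N/4$. By \eqref{far}, the part of the integral with $|y|\ge1$ is bounded by the right side of \eqref{rem}. By \eqref{near}, \eqref{local} and \eqref{single}, the remaining part and the four terms of the sum are bounded by
\[
 \frac{C_R}N\sum_\pm w(\pm N)\max_{B^\pm}|f| .
\]
By the mean value property, $\max_{B^\pm}|f|$ is at most the integral of $|f|$ over the $1$-neighborhood of $B^\pm$. This neighborhood lies in $Q_N\cap\{|y|\le2\}$, and $w\asymp w(\pm N)$ on it. This proves \eqref{rem}.
\end{proof}

We can now prove the sampling theorems. For a fixed $R\ge1$ write
\[
 \mathcal E_N:=\sup_{-R\le t\le R}|X(t)-S_NX(t)|,\qquad
 \bar{\mathcal E}_N:=\sup_{-R\le t\le R}|X(t)-\bar S_NX(t)| .
\]

\begin{theorem}\label{ms}
Let $0\le\ell<1$ and $\mu\in\mathcal A_\ell$. Let $X$ be a wide sense stationary process band-limited to $[-\pi,\pi]$ whose spectral measure satisfies \eqref{M}. Then for every $R\ge1$:
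\begin{enumerate}
\item[(i)] if $\ell<1/2$, then $E\,\mathcal E_N^2\to0$;
\item[(ii)] in all cases, $E\,\bar{\mathcal E}_N^2\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Phi(y)^2=\int_0^\infty e^{-s}\,\Theta(s/(2y))\,ds$, and $\varepsilon^{-2\ell}\Theta(\varepsilon)$ is bounded on $(0,\infty)$. Dominated convergence gives $\Phi(y)=o(y^{-\ell})$ as $y\to\infty$. By \eqref{rem}, \eqref{w1}, \eqref{XPhi} and Minkowski's inequality,
\[
 \|\mathcal E_N\|_E\le C_RN^{2\ell-1}\int_0^{2N}\Phi(y)\jp y^{-\ell}dy .
\]
This tends to zero if $2\ell<1$, which proves (i).

For (ii), let $2^k\ge8R$ and $D_k:=2^{-k}\sum_{2^k\le N<2^{k+1}}\mathcal E_N$. A point $z$ belongs to at most $9\jp y$ of the sets $Q_N$. So \eqref{rem} gives
\[
 D_k\le C_R4^{-k}\iint_{|x|\le2^{k+5},\ |y|\le2^{k+2}}|X(z)|e^{-\pi|y|}w(z)\,dA(z).
\]
By Minkowski's inequality and \eqref{w2} with $p=1$,
\begin{equation}\label{Dk}
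 \|D_k\|_E\le C_R2^{k(\ell-1)}\int_0^{2^{k+2}}\Phi(y)\,dy ,
\end{equation}
which tends to zero since $\ell<1$. Finally, if $k_0$ is fixed with $2^{k_0}\ge8R$, then
\begin{equation}\label{ces}
 \bar{\mathcal E}_N\le\frac1N\sum_{m<2^{k_0}}\mathcal E_m+\frac1N\sum_{k_0\le k\le\log_2N}2^kD_k ,
\end{equation}
and (ii) follows.
\end{proof}

\begin{theorem}\label{as}
Let $0<\ell<1$ and $\mu\in\mathcal A_\ell$. Let $X$ be a wide sense stationary process band-limited to $[-\pi,\pi]$ whose spectral measure satisfies \eqref{A}. Then, for almost all sample functions and uniformly on every compact subset of $\mathbb R$:
\begin{enumerate}
\item[(i)] if $\ell<1/2$, then $S_NX\to X$;
\item[(ii)] in all cases, $\bar S_NX\to X$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat each integer $R\ge1$. By \eqref{A} and Fubini's theorem,
\[
 J:=\int_0^\infty\Phi(y)^2\jp y^{2\ell-1}dy<\infty .
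\]

(i) Put $\eta:=\frac12-\ell>0$ and
\[
 V(z):=|X(z)|^2e^{-2\pi|y|}\,w(z)^2\jp z^{\eta-2}\jp y^{-\eta}.
\]
Since $\iint_{Q_N}\jp y^{\eta-2}dA\le CN^\eta$, the Cauchy--Schwarz inequality in \eqref{rem} yields
\begin{equation}\label{tail}
 \mathcal E_N^2\le C_R\iint_{Q_N}V\,dA\le C_R\iint_{|z|\ge N/2}V\,dA .
\end{equation}
Split the $x$-axis at the points $\pm2^k\jp y$, $k\ge0$, and use \eqref{w2} with $p=2$. As $2\ell+\eta-1<0$,
\[
 \int_{\mathbb R}w(z)^2\jp z^{\eta-2}dx\le C\sum_{k\ge0}(2^k\jp y)^{2\ell+\eta-1}\le C\jp y^{2\ell+\eta-1}.
\]
Hence $E\iint_{\mathbb C}V\,dA\le CJ$ by \eqref{XPhi}. So $V$ is almost surely integrable, and \eqref{tail} gives $\mathcal E_N\to0$.

(ii) By \eqref{Dk} and the Cauchy--Schwarz inequality with the weight $\jp y^\ell$,
\[
 E D_k^2\le C_R2^{k(\ell-1)}\int_0^{2^{k+2}}\Phi(y)^2\jp y^\ell dy .
\]
Summing over $k$, we get $E\sum_kD_k^2\le C_RJ$. Thus $D_k\to0$ almost surely, and \eqref{ces} completes the proof.
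\end{proof}

\section{Necessity of the spectral conditions}\label{sec:nec}

For $\ell=0$, condition \eqref{M} says that $F\{\pm\pi\}=0$. This is necessary already for $\mu_n=\delta_n$. Indeed, for the functions $e^{\pm i\pi t}$ the partial sums and Fej\'er means at $t=\frac12$ are real, whereas the values are $\pm i$. So the mean square error at $t=\frac12$ is at least $F\{\pm\pi\}$.

In the rest of this section $0<\ell<1$. Following Levinson \cite{Lev}, put $x_0:=0$ and $x_{\pm n}:=\pm(n+\ell/2)$ for $n\ge1$. These points are the zeros of
\[
 G(z):=\frac{z}{\Gamma(1+\frac\ell2+z)\Gamma(1+\frac\ell2-z)}
 =\frac{z}{\Gamma(1+\frac\ell2)^2}\prod_{k\ge1}\Big(1-\frac{z^2}{x_k^2}\Big).
\]
The scheme $\{\delta_{x_n}\}$ belongs to $\mathcal A_\ell$, with $\tau=0$. Let $G_M$ be obtained by replacing $x_k$ with $k$ for $k>M$ in the product. For $|n|\le M$ we have $s_n^M(t)=G_M(t)/(G_M'(x_n)(t-x_n))$, and $G_M\to G$ locally uniformly. Hence
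\begin{equation}\label{lagr}
 s_n(t)=\frac{G(t)}{G'(x_n)(t-x_n)},
\end{equation}
where, for $n\ge1$,
\begin{equation}\label{Gprime}
 G'(x_{\pm n})=(-1)^n\frac{x_n\Gamma(n)}{\Gamma(n+1+\ell)}=(-1)^nn^{-\ell}\big(1+O(1/n)\big).
\end{equation}

\begin{theorem}\label{nec}
Let $0<\ell<1$ and $\mu_n=\delta_{x_n}$. Let $t\in\mathbb R$ satisfy $G(t)\ne0$, and let $F$ be a finite measure on $[-\pi,\pi]$.
\begin{enumerate}
\item[(i)] If \eqref{M} fails, then for every process $X$ with spectral measure $F$, neither $S_NX(t)$ nor $\bar S_NX(t)$ converges in mean square.
\item[(ii)] If \eqref{A} fails, then there is a wide sense stationary process $X$ with spectral measure $F$ such that, with probability at least $1/2$, both $S_NX(t)$ and $\bar S_NX(t)$ diverge.
\end{enumerate}
\end{theorem}

\begin{proof}
Convergence of $S_NX(t)$ implies that of $\bar S_NX(t)$, so it suffices to treat the latter. Constants may now depend on $t$. Let $b_N(\lambda)$ be the value at $t$ of $\bar S_{2N}f-\bar S_Nf$ for $f(u)=e^{i\lambda u}$. The numbers $q_n:=(1-\frac n{2N})_+-(1-\frac nN)_+$ are nonnegative, $q_0=0$, and $q_n\ge\frac14$ for $N/2\le n\le N$. By \eqref{lagr} and \eqref{Gprime}, uniformly in $\lambda$,
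\begin{align*}
 b_N(\lambda)&=\sum_{n=1}^{2N}q_n\frac{G(t)}{G'(x_n)}\Big(\frac{e^{ix_n\lambda}}{t-x_n}+\frac{e^{-ix_n\lambda}}{t+x_n}\Big)\\
 &=-2iG(t)\sum_{n=1}^{2N}q_nn^{\ell-1}(-1)^n\sin x_n\lambda+O(1).
\end{align*}
Let $c_0:=\pi\ell/12$. If $\theta(\lambda)\le c_0/N$ and $1\le n\le2N$, then
\[
 (-1)^n\sin x_n|\lambda|=\sin(\pi\ell/2-x_n\theta)\ge\sin(\pi\ell/4).
\]
So there is $c_1>0$ such that, for all large $N$,
\begin{equation}\label{bN}
 |b_N(\lambda)|\ge c_1N^\ell\qquad\text{whenever }\theta(\lambda)\le c_0/N .
\end{equation}
It follows that
\begin{equation}\label{lower}
 E|\bar S_{2N}X(t)-\bar S_NX(t)|^2=\int|b_N|^2dF\ge c_1^2N^{2\ell}\,\Theta(c_0/N).
\end{equation}
Since $\Theta$ is monotone, this proves (i).

For (ii), partition $[-\pi,\pi]$ into
\[
 B_0:=\{\theta>c_0/2\},\quad B_k:=\{c_02^{-k-1}<\theta\le c_02^{-k}\}\ \ (k\ge1),\quad B_\infty:=\{\pm\pi\}.
\]
Put $F_k:=F(B_k)$ and discard the indices with $F_k=0$. Let $p_k:=\min\{1,4^{k\ell}F_k\}$ for finite $k$, and $p_\infty:=1$. Take mutually independent random variables $\varepsilon_k,\beta_k,\Lambda_k$ as follows: $\varepsilon_k=\pm1$ is a symmetric sign, $\beta_k\in\{0,1\}$ has mean $p_k$, and $\Lambda_k$ has the law $F|_{B_k}/F_k$. The orthogonal series
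\[
 X(u):=\sum_k\varepsilon_k\beta_k\sqrt{F_k/p_k}\;e^{i\Lambda_ku}
\]
defines a centered wide sense stationary process with spectral measure $F$. Almost surely,
\[
 Y_m:=\bar S_{2^{m+1}}X(t)-\bar S_{2^m}X(t)=\sum_k\varepsilon_k\beta_k\sqrt{F_k/p_k}\;b_{2^m}(\Lambda_k).
\]

We claim that almost surely, for infinitely many $m$, this series contains a term of modulus at least $c_1$. If $F_\infty>0$, then by \eqref{bN} the term $k=\infty$ serves for all large $m$. Otherwise, the failure of \eqref{A} means that $\sum_k4^{k\ell}F_k=\infty$, and so $\sum_kp_k=\infty$. By the Borel--Cantelli lemma, $\beta_m=1$ infinitely often. For large such $m$ the term $k=m$ serves, because $F_m/p_m\ge4^{-m\ell}$.

Now condition on all $\beta_k$ and $\Lambda_k$. For each $m$ as in the claim, reversing the sign of the large term shows that $|Y_m|\ge c_1$ with conditional probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ we have $|Y_m|\ge c_1$ infinitely often.
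\end{proof}

The next proposition shows that the exponent $2\ell$ cannot be lowered by any other linear reconstruction method. It applies to bounded average functions as well as to point masses.

\begin{proposition}\label{counter}
Let $0<\alpha<\ell<1$, and let $X$ have the spectral density $\rho(\lambda)=\cos^{2\alpha-1}(\lambda/2)$ on $(-\pi,\pi)$. Let $\mu_n$ be compactly supported probability measures with $\mu_n(G)=0$ for all $n$. If $G(t)\neq0$, then $X(t)$ does not belong to the closed linear span of $\{\mu_n(X):n\in\mathbb Z\}$. One may take $\mu_n=\delta_{x_n}$, or the uniform distribution on a suitable interval in any prescribed neighborhood of $x_n$.
\end{proposition}

\begin{proof}
We use the classical formula
\[
 \int_{-\pi}^\pi\cos^\ell(\lambda/2)\,e^{iz\lambda}d\lambda=\frac{2^{1-\ell}\pi\,\Gamma(1+\ell)}{\Gamma(1+\frac\ell2+z)\Gamma(1+\frac\ell2-z)} .
\]
Integration by parts gives, with a constant $A\ne0$,
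\begin{equation}\label{Gg}
 \int_{-\pi}^\pi g(\lambda)e^{iz\lambda}d\lambda=AG(z),\qquad g(\lambda):=\sin(\lambda/2)\cos^{\ell-1}(\lambda/2).
\end{equation}
Since $\alpha<\ell$, we have $\int g^2/\rho\,d\lambda<\infty$. So $\xi:=\int(g/\rho)\,dZ$ has finite variance, and $E(X(u)\bar\xi)=AG(u)$. Thus $\xi$ is orthogonal to every $\mu_n(X)$, but not to $X(t)$. Finally, $G$ changes sign at $x_n$, so its integral vanishes over some arbitrarily short intervals containing $x_n$.
\end{proof}

Let $a+b>1/4$ and choose $1/4<\alpha<\ell<\min\{a+b,1\}$. Then $\rho\in L^2$, so $R_X\in PW_\pi$. After a translation, the intervals of Proposition \ref{counter} can be chosen inside $[n-a,n+b]$. No series in the resulting averages converges to $X(t)$ in mean square at every $t$. If $X$ is Gaussian, none does so almost surely either, because almost sure convergence of jointly Gaussian variables implies convergence in mean square. As $a=b=1/5$ satisfies \eqref{FKcond}, Theorems 4.2 and 4.3 of \cite{FK} do not hold as stated. The case $p=2$ of the following corollary replaces them, and it contains their conclusions for $a+b<1/4$.

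\begin{corollary}
Let $1<p<\infty$, $0\le\ell<1$ and $\ell_p:=\frac12(1-\frac1p)$. Consider all schemes in $\mathcal A_\ell$ and all processes with a spectral density in $L^p[-\pi,\pi]$. The ASE \eqref{ASE} holds in mean square for all of them if and only if $\ell\le\ell_p$. It holds for almost all sample functions for all of them if and only if $\ell<\ell_p$.
\end{corollary}

\begin{proof}
The classes $\mathcal A_\ell$ increase with $\ell$, so we may assume $\ell>0$. For a density $\rho\in L^p$, H\"older's inequality gives
\[
 \Theta(\varepsilon)\le\Big(\int_{\theta\le\varepsilon}\rho^p\,d\lambda\Big)^{1/p}(2\varepsilon)^{2\ell_p}=o(\varepsilon^{2\ell_p}).
\]
It also gives \eqref{A} when $\ell<\ell_p$. Sufficiency thus follows from Theorems \ref{ms} and \ref{as}. The density $\theta^{-1/p}/\log(2\pi/\theta)$ belongs to $L^p$. It violates \eqref{M} for $\ell>\ell_p$ and \eqref{A} for $\ell\ge\ell_p$. Necessity follows from Theorem \ref{nec}.
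\end{proof}

The restriction $\ell<1/2$ in Proposition \ref{riesz} is also sharp, as is known from Kadec's theorem. Indeed, by \eqref{Gg} the functions \eqref{lagr} belong to $PW_\pi$, but by \eqref{Gprime} the sequence $\{s_n(t)\}_n$ is not square summable when $\ell\ge1/2$ and $G(t)\ne0$.

\section{Error estimation}\label{sec:err}

The truncation bound in \cite{FK} requires a guard band and identical average functions. The following bound requires neither.

\begin{theorem}
Let $0\le\ell<1/2$ and $\mu\in\mathcal A_\ell$, and let $X$ be a wide sense stationary process band-limited to $[-\pi,\pi]$. For $R\ge1$, $t\in[-R,R]$ and $N\ge8R$,
\[
 E|X(t)-S_NX(t)|^2\le C_RN^{2\ell}\int\frac{dF(\lambda)}{\big(1+N(\pi-|\lambda|)\big)^{2-2\ell}} .
\]
In particular, if $\Theta(\varepsilon)=O(\varepsilon^{2\alpha})$ with $\ell<\alpha<1-\ell$, then the mean square error is $O(N^{-2(\alpha-\ell)})$. For $\ell>0$ this order cannot be improved within $\mathcal A_\ell$.
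\end{theorem}

\begin{proof}
For $f(z)=e^{i\lambda z}$, inequalities \eqref{rem} and \eqref{w1} give
\[
 |f(t)-S_Nf(t)|\le C_RN^{2\ell-1}\int_0^{2N}e^{-\theta y}y^{-\ell}dy\le C_RN^\ell(1+N\theta)^{\ell-1}.
\]
Squaring and integrating against $F$ proves the first assertion. The integral in it is at most $C\sum_{k\ge0}2^{k(2\ell-2)}\Theta(2^k/N)$, which proves the second.

For the last assertion take $\mu_n=\delta_{x_n}$, the density $\theta^{2\alpha-1}$, and $t$ with $G(t)\ne0$. Suppose that $\|X(t)-S_NX(t)\|_E=o(N^{\ell-\alpha})$. Since $\alpha-\ell<1$, the Fej\'er means then satisfy the same estimate. This contradicts \eqref{lower}.
\end{proof}

We finish with schemes of spread zero, which include all schemes that are symmetric about the integers. Here $\tau_n=\tau$ for all $n$. We compare $S_N$ with the WSK sum
\[
 S_N^0X(t):=\sum_{|k|\le N}X(k+\tau)\sinc(t-k-\tau).
\]

\begin{theorem}
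Let $\mu\in\mathcal A_0$, and let $X$ be any wide sense stationary process band-limited to $[-\pi,\pi]$. Then for $R\ge1$ and $N\ge2$,
\[
 E\sup_{-R\le t\le R}|S_NX(t)-S_N^0X(t)|^2\le C_R\,R_X(0)\Big(\frac{\log N}N\Big)^2 .
\]
Consequently $S_NX-S_N^0X\to0$ uniformly on compact subsets of $\mathbb R$ for almost all sample functions.
\end{theorem}

\begin{proof}
Put $a_{nk}:=\mu_n(\sinc(\cdot-k-\tau))$. Since $\tau_n=\tau$, we have $\mu_n(\sin\pi(\cdot-\tau))=0$. For $u\in I_n$ and $|n-k|\ge2$,
\[
 \frac1{u-k-\tau}=\frac1{n-k}+O(|n-k|^{-2}).
\]
Hence $|a_{nk}|\le C\jp{n-k}^{-2}$ for all $n,k$.

For fixed $n$, the $a_{nk}$ are the Fourier coefficients of the continuous function $\lambda\mapsto\int e^{i\lambda(u-\tau)}d\mu_n(u)$ on $[-\pi,\pi]$. They are absolutely summable, so the Fourier series converges to this function uniformly on the closed interval. Integrating against $e^{i\lambda\tau}dZ$, we get $\mu_n(X)=\sum_ka_{nk}X(k+\tau)$. On the other hand, $\sinc(t-k-\tau)=\sum_na_{nk}s_n(t)$ by Proposition \ref{riesz}. Therefore
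\[
 S_NX(t)-S_N^0X(t)=\Big(\sum_{|n|\le N<|k|}-\sum_{|k|\le N<|n|}\Big)s_n(t)\,a_{nk}\,X(k+\tau).
\]
By \eqref{local}, \eqref{single}, Proposition \ref{key} with $\ell=0$, and \eqref{limit}, we have $|s_n(t)|\le C_R/\jp n$ on $[-R,R]$. So the norm $\|\cdot\|_E$ of the supremum is at most $C_RR_X(0)^{1/2}$ times
\[
 \sum_{|n|\le N}\frac1{\jp n(N+1-|n|)}+\sum_{|n|>N}\frac1{\jp n(|n|-N)}\le C\,\frac{\log N}N .
\]
The squares of these bounds are summable in $N$, which gives the last assertion.
\end{proof}

Thus, for $\ell=0$, the results on almost sure convergence of the symmetric WSK sums, such as those of Gaposhkin \cite{Gap}, carry over to the ASE \eqref{ASE}.

\end{document}
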